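# Linear Worst-Case Delay Ratio of Monotone Local Index Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the uplink of an asynchronous federated learning (FL) system can be scheduled by sorting devices. In the model of Lee and Lee, $U$ devices accumulate Poisson data, $W$ of them are scheduled per round, and a successful upload clears the sender's backlog. Maximizing their effectivity score amounts to minimizing average delay, and their greedy policy was stated to be optimal. We show that its delay can exceed the optimum by an arbitrary factor with two devices, and then determine how far it can be repaired. A *local index policy* ranks each device by a deterministic function of its own statistics, channel state, and backlog that is nondecreasing in the backlog. One such policy is always within a factor $U/W$ of the optimal delay. We prove that, for each fixed $W$, none has worst-case ratio $o(U)$. Thus the best local index has the same worst-case order as scheduling at random. For $W=1$, an index that may also depend on $U$ still has ratio $\Omega(U/\log U)$. These two lower bounds use links with very small success probabilities. For $W=1$ and error-free links, we prove a lower bound of $\Omega(U^{1/5})$.

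## I. Introduction

In asynchronous FL, devices keep training on newly arrived data while they wait to upload. An access point (AP) can receive only a few uploads per round, so it must decide whose accumulated work to collect. Lee and Lee [1] formulated this as the asynchronous learning-aware transmission scheduling (ALS) problem. Its objective, the effectivity score, rewards delivered samples and charges for delayed ones.

The algorithms of [1] compute one number per device and schedule the $W$ largest. ALSA-PI uses the expected number of samples that the device would deliver in the current round. BALSA uses the same rule with arrival rates drawn from a posterior. Theorem 2 of [1] states that this greedy rule is optimal, and the regret bound for BALSA relies on that statement.

Sorting by per-device indices is the standard approach to such problems. Whittle's index [2] is computed separately for each device, and it is asymptotically optimal under a stability condition when $U$ and $W$ grow in proportion [3]. It has been applied to pull-based broadcasting, where service also clears a whole queue [4], [5]. For the related age-of-information objective, greedy scheduling is optimal in symmetric networks [6], and simple policies have constant-factor guarantees in general ones [7]. It is therefore natural to expect that a good index exists for the ALS problem, even if the greedy one is imperfect.

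The known negative results do not exclude this. One group concerns particular rules. Serving the longest queue is poor for adversarial broadcast requests [8], and Whittle's index can fail on indexable problems [10]. Guha, Munagala, and Shi [9] proved gaps linear in the number of arms for the myopic rule in feedback bandits and for Whittle's index in machine replenishment.

A second group concerns all indices. Banks and Sundaram [11] and Ortner et al. [12] ruled out exact optimality in other bandit models by exhibiting instances that demand incompatible rankings. A constant-factor gap for all index policies in feedback bandits appears in [9], and limits of local indices in bandit learning are studied in [13]. We know of no earlier lower bound that grows with $U$ and covers all local indices for queues cleared by service. Table I summarizes the comparison.

**Table I. Comparison with related negative results**

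| Work | Model | Policies covered | Gap |
|---|---|---|---|
| [9] | Feedback bandits; replenishment | Myopic rule; Whittle's index | Linear |
| [9] | Feedback bandits | All index policies | Constant |
| [11], [12] | Switching costs; restless bandits | All index policies | Not optimal |
| This paper | ALS problem | All deterministic monotone local indices | Linear, and tight for fixed $W$ |

We prove the following results on the ratio of a policy's delay to the optimal delay.

- The greedy policy has unbounded ratio with two devices, and BALSA has linear regret for some priors (Theorem 1).
- A normalized greedy index has ratio at most $U/W$. For fixed $W$, every local index policy has ratio at least a constant times $U$ for infinitely many $U$ (Theorem 2, the main result).
- For $W=1$ and every large $U$, an index designed for that $U$ has ratio $\Omega(U/\log U)$ (Theorem 3). Its ratio is $\Omega(U^{1/5})$ even on error-free links (Theorem 4).

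The idea of playing instances against each other comes from [11], [12]. Here we chain many comparisons, each of which an index must obey to avoid a linear loss, until their combination forces a linear loss elsewhere.

Section II describes the network, and Section III defines the policies and the ratio. Section IV presents the results, and Section V concludes. The proofs are in the appendices.

## II. Wireless Distributed Learning Network

### A. Arrivals, Channels, and Uploads

We use the scheduling model of [1], without truncating backlogs. There are $U>W$ devices. In round $t$, device $u$ receives $m_u^t$ samples, a Poisson variable with mean $\theta_u\ge0$. We write $\Theta=\sum_u\theta_u$ and assume $\Theta>0$.

The channel gain of device $u$ determines a success probability $q_u^t$, which has law $Q_u$ and mean $p_u>0$. The success indicator $x_u^t$ is Bernoulli with parameter $q_u^t$. We define it whether or not the device is scheduled. These variables are independent across devices and rounds, and arrivals are independent of channels.

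At the start of round $t$, the AP knows the past, the probabilities $q_u^t$, and the backlogs $n_u^t$. It chooses $a_u^t\in\{0,1\}$ with $\sum_u a_u^t=W$. Starting from $n_u^1=0$, the backlogs evolve as

$$n_u^{t+1}=(1-a_u^tx_u^t)(n_u^t+m_u^t).\tag{1}$$

A device is *empty* if its backlog is zero.

### B. Loads and Types

The *load* of device $u$ is $\rho_u=\theta_u/p_u$. A channel is *static* if $q_u^t\equiv p_u$, and a device with a static channel has *type* $(\theta_u,p_u)$. Its upload takes $1/p_u$ attempts on average, so we call it slow when $p_u$ is small. All our lower bounds use static channels.

For a process $X^t$, we write $\langle X\rangle_T=\frac1T\sum_{t=1}^T\mathbb E[X^t]$.

## III. Problem Formulation

For a delay coefficient $\gamma\in(0,1)$, the effectivity score of [1] is

$$F^t=(1+\gamma)\sum_u a_u^tx_u^t(n_u^t+m_u^t)-\gamma\sum_u(n_u^t+m_u^t).$$

Define the average score and the *delay cost* of a policy $\pi$ by

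$$J_\pi=\liminf_{T\to\infty}\langle F\rangle_T,\qquad D_\pi=\limsup_{T\to\infty}\Big\langle\sum_u(n_u+m_u)\Big\rangle_T .$$

Let $b^t=\mathbb E\sum_un_u^t$. Every sample is either delivered or still waiting, so

$$\langle F\rangle_T=(1+\gamma)\Big(\Theta-\frac{b^{T+1}}{T}\Big)-\gamma\Big\langle\sum_u(n_u+m_u)\Big\rangle_T.\tag{2}$$

Since $b^{T+1-j}\ge b^{T+1}-j\Theta$, a finite delay cost forces $b^{T+1}=O(\sqrt T)$. Hence

$$J_\pi=(1+\gamma)\Theta-\gamma D_\pi .$$

The first term does not depend on the policy, so the ALS problem is to minimize $D_\pi$. Let $D^*$ be its infimum over all causal policies, which may be randomized, and let $J^*=(1+\gamma)\Theta-\gamma D^*$.

**Definition 1 (Local index policy).** A *local index* is a real function $I(\theta,Q,q,n)$ that is nondecreasing in $n$. It may depend on $W$ and $\gamma$. The associated policy schedules the $W$ devices with the largest values $I(\theta_u,Q_u,q_u^t,n_u^t)$, breaking ties in favor of smaller device numbers. A *size-aware* local index may also depend on $U$.

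For a type $A$, we write $I(A,n)$ for the index at backlog $n$.

**Definition 2 (Worst-case ratio).** $R_I(U)$ is the supremum of $D_I/D^*$ over all networks with $U$ devices.

ALSA-PI is the local index policy with $I=q(n+\theta)$. Definition 1 also covers max-weight rules whose weights depend on the device's own parameters, and Whittle's index whenever it is nondecreasing in the backlog.

**Remark 1.** The definition excludes randomized rules (including random tie-breaking) and rules that use history. It also excludes indices tuned to the other devices' parameters, such as the Lagrange indices of [16]. We claim no general lower bound for those classes.

## IV. Limits of Local Index Scheduling

### A. Greedy Scheduling: Unbounded Ratio with Two Devices

**Theorem 1.** *Let $W=1$, $U=2$, and let $k\ge2$ be an integer. Take static channels with $p_1=1$ and $p_2=1/k$, and rates*

$$\theta_1\in[1,2],\qquad \theta_2\in[1/(2k),\,1/k].$$

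*Then $D^*\le6$, while the greedy policy has delay cost at least $(k-1)/2$. For any prior supported on these intervals, the Bayesian regret $\mathbb E[TJ^*-\sum_{t\le T}F^t]$ of BALSA is at least $\gamma(k-13)T/2-\gamma k^3/4$.*

*Proof:* See Appendix A.

Thus the optimality statement of [1] does not hold for the ALS problem. Its proof uses the fact that the greedy action minimizes the expected backlog. This is true for one round from a common state, but it does not persist once two policies reach different states.

Similar failures of myopic rules are known [9]. The substantial question is whether a different index removes the loss.

### B. The Best Local Index: Linear Ratio

**Theorem 2.** *Fix $W\ge1$.*

*(a) The local index $I=q(n+\theta)/p$, where $p$ is the mean of $Q$, satisfies $R_I(U)\le U/W$ for all $U$. The same ratio is guaranteed by scheduling $W$ devices uniformly at random.*

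*(b) For every local index $I$ that does not depend on $U$, there is $c=c(I,W)>0$ such that $R_I(U)\ge cU$ for infinitely many $U$.*

*Proof:* See Appendix B.

Dividing the greedy index by the mean success probability therefore gives the best possible order in $U$. No local index improves on the order achieved by a scheduler that ignores every report.

Two effects produce the lower bound.

1. *Blocking.* If slow devices outrank fast ones, a slow upload holds the channel while a constant fraction of the fast devices acquire data. Avoiding this requires faster types to rank higher, even when their load per device is twice as large.
2. *Starvation.* Applied repeatedly, that requirement ranks one fixed type above types of arbitrarily small load. A constant number of devices of the fixed type can then fill the channel, leaving arbitrarily many others waiting. A good policy lets these few devices batch their samples at constant cost.

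**Remark 2.** The networks in part (b) have success probabilities as small as $2^{-O(\log^2U)}$. For any fixed $\eta\in(0,1)$, the same proof gives ratio $\Omega(U^{1/(1+\eta)})$ for infinitely many $U$, using only probabilities of at least $U^{-O(1/\eta)}$.

### C. Size-Aware Indices: Nearly Linear Ratio for Every Network Size

Theorem 2(b) compares networks of different sizes, so an index that knows $U$ might escape it. For $W=1$, this knowledge gains at most a logarithmic factor.

**Theorem 3.** *Let $W=1$. There are absolute constants $c>0$ and $U_0$ such that every size-aware local index satisfies $R_I(U)\ge cU/\log U$ for all $U\ge U_0$.*

*Proof:* See Appendix C.

Blocking now forces high priority only for devices of load $O(1/U)$, so the channel must be filled by $\Theta(U)$ such devices. We give them widely separated speeds, down to $p=U^{-O(U)}$. They then leave an $O(1/U)$ fraction of rounds free, although the optimal delay cost is only $O(\log U)$.

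Logarithmic heavy-traffic delay under size-based priority is familiar from queueing theory [14]. The additional difficulty here is that clearing several samples at once frees capacity. We bound the free rounds uniformly over everything the policy may do at backlogs above one.

### D. Error-Free Links: Polynomial Ratio

Weak links are not the only obstruction.

**Theorem 4.** *Let $W=1$. There are absolute constants $c>0$ and $U_0$ with the following property. For every $U\ge U_0$ and every size-aware local index, some network with $U$ devices, all with $p_u=1$ and $\theta_u\le1$, has $D_I/D^*\ge cU^{1/5}$.*

*Proof:* See Appendix D.

With $p_u=1$, the model is pull-based broadcasting of unit-length pages with Poisson requests. Theorem 4 therefore also limits local index rules for that problem.

**Remark 3.** The proofs of Theorems 3 and 4 reach exactly $U$ devices by adding devices of type $(0,1)$. These can be given small positive rates instead. The lower bounds on $D_I$ hold whatever other devices are present, and Lemma 1(a) below serves the added devices at arbitrarily small cost.

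## V. Conclusion and Future Work

The greedy rule for the ALS problem has unbounded delay ratio, and a simple normalization reduces the ratio to $U/W$. For fixed $W$, no deterministic local index that is monotone in the backlog achieves a smaller order. For $W=1$, knowing $U$ helps by at most a logarithmic factor, and a polynomial gap remains on error-free links.

These are worst-case statements about the scheduling objective. They do not dispute the training experiments of [1]. We leave open whether the logarithm in Theorem 3 is necessary, whether the exponent $1/5$ is tight, and how the best ratio behaves when $W$ grows with $U$.

## Appendix A: Proof of Theorem 1

The following lemma supplies all our upper bounds on $D^*$. Part (b) is a standard workload drift argument for priority queues.

**Lemma 1 (Sharing).** *Partition the devices with positive rates into groups, and give the groups positive shares summing to at most one. There is a policy under which each group, with share $\kappa$, contributes to the delay cost as follows.*

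*(a) A group consisting of one device $u$ contributes at most $\rho_u/\kappa$.*

*(b) Suppose a group consists of static devices $1,\dots,N$ with $p_1\ge\dots\ge p_N$. Put $p_{N+1}=0$ and $\sigma_j=\kappa^{-1}\sum_{i\le j}\rho_i$. If $\sigma_N<1$, the group can be served so that it contributes at most*

$$\sigma_N+\frac32\sum_{j=1}^N\frac{p_j-p_{j+1}}{1-\sigma_j}\sum_{i\le j}\frac{\rho_i}{\kappa p_i}\;\le\;\frac{5\sigma_N}{2(1-\sigma_N)}.\tag{3}$$

*Proof.* In each round, independently select at most one group, with probabilities equal to the shares, and give it one slot. Fill all unused slots arbitrarily.

For (a), we have $\mathbb E n_u^{t+1}\le(1-\kappa p_u)(\mathbb En_u^t+\theta_u)$. This gives $\mathbb En_u^t+\theta_u\le\rho_u/\kappa$.

For (b), keep counters $y_i^{t+1}=y_i^t+m_i^t-d_i^t$, starting at zero. The group's slot goes to the first device with a positive counter. We set $d_i^t=1$ if device $i$ receives this slot and succeeds, and $d_i^t=0$ otherwise. Induction using (1) gives $n_i^t\le y_i^t$.

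Define

$$V_j=\sum_{i\le j}\frac{y_i}{\kappa p_i},\qquad B_j=\sum_{i\le j}\frac{\theta_i}{(\kappa p_i)^2}.$$

Given the past, the increment $\Delta V_j$ has mean $\sigma_j-\mathbf 1\{V_j>0\}$. Its arrival part has second moment $\sigma_j^2+B_j\le2B_j$, since $\sigma_j^2\le\sigma_j\le B_j$. Its departure part has time-averaged second moment at most $B_j$, since at most one $d_i^t$ is nonzero and $\langle d_i\rangle_T\le\theta_i$. Both parts are nonnegative, so $\langle(\Delta V_j)^2\rangle_T\le3B_j$.

Summing the increments of $V_j^2$ now gives $2(1-\sigma_j)\langle V_j\rangle_T\le3B_j$. The first bound in (3) follows from

$$\sum_iy_i=\kappa\sum_j(p_j-p_{j+1})V_j\qquad\text{and}\qquad\sum_i\theta_i\le\sigma_N.$$

For the second, replace each $\sigma_j$ by $\sigma_N$ and exchange the sums. ∎

We now prove the theorem. Shares of $1/2$ each give $D^*\le2\rho_1+2\rho_2\le6$.

Suppose the greedy rule is run with any estimates $\tilde\theta_u$ in the stated intervals. It schedules device 2 only if

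$$(n_2+\tilde\theta_2)/k\ge n_1+\tilde\theta_1\ge1,$$

which requires $n_2\ge k$. This covers both ALSA-PI and BALSA.

Fix the true rates and drop the subscript 2. The number $z^t$ of samples delivered by device 2 is either zero or at least $k$, and $(n^{t+1})^2=(n^t+m^t)^2-(z^t)^2$. Therefore

$$\begin{aligned}
T\big(2\theta\langle n\rangle_T+\theta+\theta^2\big)&=\mathbb E(n^{T+1})^2+\sum_{t\le T}\mathbb E(z^t)^2\\
&\ge\mathbb E(n^{T+1})^2+k\big(\theta T-\mathbb En^{T+1}\big)\\
&\ge k\theta T-k^2/4 .
\end{aligned}$$

Since $\theta\ge1/(2k)$, we obtain $\langle n+m\rangle_T\ge(k-1)/2-k^3/(4T)$. This proves the delay bound. The regret bound follows from (2) and $J^*\ge(1+\gamma)\Theta-6\gamma$. ∎

## Appendix B: Proof of Theorem 2

### A. Upper Bound

Under any policy, $\mathbb En_u^{t+1}\ge(1-p_u)(\mathbb En_u^t+\theta_u)$. Hence $D^*\ge\sum_u\rho_u$.

Let $I_u^t=q_u^t(n_u^t+\theta_u)/p_u$. The conditional drift of $\sum_un_u^t/p_u$ is $\sum_u\rho_u-\sum_ua_u^tI_u^t$. For both policies in part (a),

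$$\mathbb E\sum_ua_u^tI_u^t\ge\frac WU\sum_u\mathbb EI_u^t=\frac WU\sum_u\mathbb E(n_u^t+m_u^t).$$

Summing over rounds shows that their delay cost is at most $(U/W)\sum_u\rho_u\le(U/W)D^*$.

### B. Blocking and Starvation

**Lemma 2 (Blocking).** *Suppose a network contains $N_A$ devices of type $A$ and $N_B\ge W$ devices of type $B$, where*

- *$p_B\le\theta_A\le p_A\le1/2$, and $1/\theta_A$ and $1/p_B$ are integers;*
- *$\lambda:=N_B\rho_B\le1$;*
- *$I(B,1)\ge I(A,1)$, and the $B$-devices have smaller numbers than the $A$-devices.*

*Then, whatever other devices are present,*

$$D_I\ge\frac{N_A}{12}\Big(\frac{\lambda}{128W}\Big)^W.$$

*Proof.* Put $\tau=1/\theta_A$ and $s=1/p_B\ge\tau$, and fix $t>\tau+s$. Call rounds $t-\tau,\dots,t-1$ the late window, and the preceding $s$ rounds the early window.

For a $B$-device $v$, let $G_v$ be the event that it receives a sample in the early window and that $x_v=0$ throughout both windows. These events are independent, and

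$$\mathbb P(G_v)=(1-e^{-\rho_B})(1-p_B)^{s+\tau}\ge\frac{\rho_B}{2}\cdot\frac1{16}.$$

Choose $W$ disjoint sets of at least $N_B/(2W)$ such devices. Each set contains a device whose event occurs with probability at least $1-e^{-\lambda/(64W)}\ge\lambda/(128W)$. So the event $G$ that at least $W$ of the $G_v$ occur has probability at least $(\lambda/(128W))^W$.

On $G$, at least $W$ devices of type $B$ are nonempty throughout the late window. By monotonicity, no $A$-device with backlog one is scheduled during that window.

For an $A$-device $u$, let $H_u$ be the event that it receives exactly one sample in the late window and that $x_u=0$ in the round of this arrival. This event is independent of $G$ and has probability $e^{-1}(1-p_A)\ge1/6$. On $G\cap H_u$, either $n_u^{t-\tau}\ge1$, or the device starts the window empty and ends it with $n_u^t=1$. Thus

$$\mathbb E[n_u^{t-\tau}+n_u^t]\ge\mathbb P(G)/6.$$

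Summing over $u$ and averaging over $t$ proves the lemma. ∎

**Lemma 3 (Starvation).** *Suppose a network contains $N\ge4W$ devices of type $(\theta,p)$, with $0<\theta\le1/4$, load $\rho=\theta/p$ each, and total load $\lambda=N\rho$. Let $\beta^t$ indicate that one of them is scheduled in round $t$ with backlog exactly one. Any policy with $\limsup_T\langle\beta\rangle_T\le\lambda/(4W)$ has delay cost at least $N/8$.*

*Proof.* For one such device and $i\in\{0,1\}$, put $z_i=\langle\mathbf 1\{n=i\}\rangle_T$ and $w_i=\langle a\,\mathbf 1\{n=i\}\rangle_T$. Averaging the probability that $n^{t+1}=1$ gives

$$z_1=\theta e^{-\theta}(z_0-pw_0)+e^{-\theta}(z_1-pw_1)+o(1)\qquad(T\to\infty).$$

Using $1-\theta\le e^{-\theta}\le1$ and dividing by $\theta$, we get

$$z_0-z_1\le\theta+w_0+w_1/\rho+o(1).$$

Since $z_1\le1-z_0$, it follows that

$$2(1-z_0)\ge1-\theta-w_0-w_1/\rho-o(1).$$

Now sum over the $N$ devices. We have $N\theta\le N/4$, $\sum w_0\le W\le N/4$, and $\sum w_1/\rho\le W\langle\beta\rangle_T/\rho\le N/4+o(1)$. So the average number of nonempty devices is at least $N/8-o(1)$. ∎

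### C. Lower Bound

Let $e_j=j+1$ for $j\ge1$. Define types $A_j=(\theta_j,p_j)$ by

$$\rho_j=2^{-e_j},\qquad p_1=\tfrac12,\qquad\theta_j=\rho_jp_j,\qquad p_{j+1}=\theta_j.$$

Put $N_j=1/(4\rho_j)$, so that $N_j$ devices of type $A_j$ have total load $1/4$.

**Case 1: $I(A_{j+1},1)\ge I(A_j,1)$ for infinitely many $j$.** For each large such $j$, take $N_{j+1}$ devices of type $A_{j+1}$, followed by $N_j$ devices of type $A_j$. Lemma 2 gives $D_I\ge(N_j/12)(512W)^{-W}$. The total load is $1/2$, so Lemma 1(b) with a single group gives $D^*\le5/2$. Since $U=3N_j$, the ratio is at least $(512W)^{-W}U/90$.

**Case 2: $I(A_j,1)$ is strictly decreasing for $j\ge j_0$.** Fix $A=A_{j_0}$ and the constant $N_A=W+32W^2/\rho_A$. For each large $j$, take $N_A$ devices of type $A$ and $N_j$ devices of type $A_j$.

Each $A$-device satisfies

$$\mathbb P(n^{t+1}=0)\le e^{-\theta_A}\mathbb P(n^t=0)+p_A\mathbb Ea^t.$$

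As $1-e^{-\theta_A}\ge\theta_A/2$, this gives $\langle\mathbf 1\{n=0\}\rangle_T\le2\langle a\rangle_T/\rho_A+o(1)$. The average number of empty $A$-devices is therefore at most $2W/\rho_A+o(1)$.

An $A_j$-device with backlog one is outranked by every nonempty $A$-device. It can be scheduled only when more than $N_A-W$ of the $A$-devices are empty. By Markov's inequality, the long-run fraction of such rounds is at most

$$\frac{2W/\rho_A}{N_A-W}=\frac1{16W}.$$

Lemma 3 with $\lambda=1/4$ gives $D_I\ge N_j/8$.

For comparison, give each $A$-device share $1/(2N_A)$, and give the $A_j$-devices share $1/2$ as one group. Lemma 1 gives $D^*\le2N_A^2\rho_A+5/2$, which does not depend on $j$. Since $U=N_A+N_j$, the ratio is at least a constant times $U$ for all large $j$. ∎

For Remark 2, use $e_1=2$ and $e_{j+1}=\lceil(1+\eta)e_j\rceil$ instead. Case 2 is unchanged. In Case 1, $U=N_j+N_{j+1}=O(N_j^{1+\eta})$. In both cases the bound on the success probabilities follows from

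$$\log_2(1/p_{j+1})=1+\sum_{i\le j}e_i\le1+e_{j+1}/\eta.$$

## Appendix C: Proof of Theorem 3

Let $K$ be the largest power of two with $3K\le U$, and put

$$L=\lceil3\ln(4K)\rceil,\qquad M=K+L,\qquad r=\frac1{8K^2}.$$

Take $U$ large enough that $K\ge32$ and $K>L+6$. The next lemma is proved with a potential corrected one time scale at a time, in the spirit of perturbed test functions [15].

**Lemma 4 (Saturation).** *Let devices $1,\dots,M$ be static, with $p_j=r^j$ and $\theta_j=p_j/K$. Let $E_j^t$ indicate that devices $1,\dots,j$ are all empty at the start of round $t$, with $E_0^t=1$. Suppose that a policy schedules device $j$ at backlog exactly one only when $E_{j-1}^t=1$. Then, whatever other devices are present,*

$$\limsup_T\langle E_M\rangle_T\le\frac1{4K}.$$

*Proof.* Define

$$y_0=K,\qquad y_j=y_{j-1}-\frac{y_{j-1}}{y_{j-1}+3}.$$

The function $\varphi(y)=y+3\ln y$ is concave with derivative $(y+3)/y$, so $\varphi(y_j)\le\varphi(y_{j-1})-1$. Hence

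$$\varphi(y_M)\le K+3\ln K-M\le-3\ln4<\varphi(1/4).$$

The first index $j^*$ with $y_{j^*}\le1/4$ therefore satisfies $j^*\le M$.

Write $\mathbb E_t$ for expectation given the history and the decision in round $t$. For each $j\le j^*$, we construct a function $\Phi_j$ of $(n_1,\dots,n_j)$ with $0\le\Phi_j\le\sum_{i\le j}1/p_i$ and

$$E_j^t+\mathbb E_t[\Phi_j^{t+1}-\Phi_j^t]\le y_j/K.\tag{4}$$

Averaging (4) for $j=j^*$ proves the lemma, because $E_M^t\le E_{j^*}^t$.

Take $\Phi_0=0$. For the induction step, put $y=y_{j-1}\in(1/4,K]$ and $\alpha=y/(y+2)$, and define

$$g(n)=\mathbf 1\{n=0\}+\alpha\mathbf 1\{n=1\},\qquad\Phi_j=g(n_j)\Phi_{j-1}+\frac{\alpha}{p_j}\mathbf 1\{n_j\ne1\}.$$

The stated range of $\Phi_j$ is immediate.

The backlog $n_j$ changes in one round with probability at most $\theta_j+p_j\le2p_j$. By the induction hypothesis, the drift of the first term of $\Phi_j$ is at most

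$$g(n_j^t)\big(y/K-E_{j-1}^t\big)+2p_j\max\Phi_{j-1}.$$

The drift of the second term depends on $n_j^t$.

- If $n_j^t=0$, the backlog becomes one with probability at least $\theta_je^{-\theta_j}(1-p_j)\ge\theta_j(1-2p_j)$. The drift is at most $-\alpha/K+2p_j$.
- If $n_j^t=1$, the backlog changes with probability at most $\theta_j+p_ja_j^t$, and $a_j^t\le E_{j-1}^t$ by assumption. The drift is at most $\alpha(1/K+E_{j-1}^t)$.
- If $n_j^t\ge2$, the next backlog is zero or at least two. The drift is zero.

Now add $E_j^t=\mathbf 1\{n_j^t=0\}E_{j-1}^t$. The terms containing $E_{j-1}^t$ cancel. Up to an error of at most $2p_j(1+\max\Phi_{j-1})$, the left side of (4) is bounded in the three cases by

$$\frac{y-\alpha}{K},\qquad\frac{\alpha(y+1)}{K},\qquad0.$$

The first two are equal by the choice of $\alpha$. The error is at most $2r^j\cdot2r^{-(j-1)}=1/(2K^2)$. Finally,

$$\alpha-\frac{y}{y+3}=\frac1{y+5+6/y}\ge\frac1{K+29}\ge\frac1{2K}.$$

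So $(y-\alpha)/K+1/(2K^2)\le y_j/K$, which proves (4). ∎

We now prove the theorem. Let $M'=M+\log_2K$. For $1\le j\le M'$, define the type $A_j$ by $p_j=r^j$ and

$$\rho_j=\begin{cases}1/K,&j\le M,\\ 2^{-(j-M)}/K,&j>M.\end{cases}$$

Then $\rho_{M'}=1/K^2$ and $p_{j+1}\le\theta_j\le p_j\le1/2$. All these parameters are reciprocals of integers. Each network below is padded to $U$ devices, so the same index function applies to all of them.

**Case 1: $I(A_{j+1},1)\ge I(A_j,1)$ for some $j<M'$.** Take $K/4$ devices of type $A_{j+1}$, followed by $K/4$ devices of type $A_j$. Let $\lambda=K\rho_{j+1}/4$. The total load is at most $\min\{1/2,3\lambda\}$, so Lemma 1(b) gives $D^*\le15\lambda$. Lemma 2 gives $D_I\ge(K/48)(\lambda/128)$. The ratio is $\Omega(K)$.

**Case 2: $I(A_j,1)$ is strictly decreasing in $j$.** Take one device of each type $A_1,\dots,A_M$, and $K$ devices of type $B=A_{M'}$. This uses at most $3K$ devices.

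By monotonicity, device $j\le M$ at backlog one is outranked by every nonempty device $i<j$. So Lemma 4 applies. Likewise, a $B$-device at backlog one is scheduled only when $E_M^t=1$. The $B$-devices have total load $1/K$, so Lemmas 3 and 4 give $D_I\ge K/8$.

To bound $D^*$, let $M_0=K-L-6$ and use the following shares, which sum to one.

- Devices $1,\dots,M_0$ form one group with share $(M_0+1)/K$. Here $\sigma_j=j/(M_0+1)$ and $\sum_{i\le j}p_j/p_i\le2$. By (3), the group contributes at most
$$1+3\sum_{j=1}^{M_0}\frac1{M_0+1-j}\le4+3\ln K.$$
- Each of the $2L+6$ devices $M_0+1,\dots,M$ has share $1/(2K)$ and contributes at most $2$.
- The $B$-devices form one group with share $2/K$ and contribute at most $5/2$.

Thus $D^*=O(\log K)$, and the ratio is $\Omega(K/\log K)$. Since $K>U/6$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Let $\ell$ be the largest even integer with $2\ell^5\le U$, and put

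$$K=\ell^5,\qquad\tau=\ell^2,\qquad k=4\tau.$$

Consider the types $A=(1,1)$ and $B=(1/K,1)$. For large $U$, each network below uses at most $2K$ devices and is padded to $U$.

**Case 1: $I(A,k)\le I(B,1)$.** Take $K(1-1/\ell)$ devices of type $B$, followed by one device of type $A$. The $A$-device is not scheduled when its backlog is at most $k$ and some $B$-device is nonempty.

Fix $t>2\tau$ and consider the $2\tau$ rounds preceding $t$. Let $S_i$ count the samples that reach $B$-devices in the first $i$ of these rounds. Its increments are independent Poisson variables with mean $1-1/\ell$. Consider four events.

1. $S_\tau\ge\tau+4\ell$. By the central limit theorem, its probability tends to $\mathbb P(Z\ge5)>0$, where $Z$ is standard normal.
2. $S_{\tau+i}-S_\tau\ge i-3\ell$ for all $0\le i\le\tau$. The mean of the left side is at least $i-\ell$, so Kolmogorov's inequality gives probability at least $1-\tau/(2\ell)^2=3/4$. This event is independent of the first.
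3. No $B$-device receives two samples in these $2\tau$ rounds. This fails with probability at most $K(2\tau/K)^2/2=2/\ell$.
4. The $A$-device receives between $\tau/2$ and $2\tau$ samples in the last $\tau$ rounds. By Chebyshev's inequality, this fails with probability at most $4/\tau$.

For large $\ell$, all four occur with probability at least an absolute constant $c_0>0$. Suppose they do.

After $\tau+i$ of these rounds, with $0\le i\le\tau$, at least $\tau+i+\ell$ distinct $B$-devices have received samples, and at most $\tau+i$ devices have been scheduled. So some $B$-device is nonempty at the start of each of the last $\tau$ rounds.

If $n_A^{t-\tau}<2\tau$, the backlog of the $A$-device stays at most $k$ during those rounds. It is then never scheduled, and $n_A^t\ge\tau/2$. In either case $n_A^{t-\tau}+n_A^t\ge\tau/2$. Averaging over $t$ gives $D_I\ge c_0\ell^2/4$.

For comparison, give the $A$-device share $1/(2\ell)$ and the $B$-devices the rest. The $B$-group has $1-\sigma_N\ge1/(2\ell)$, so Lemma 1 gives $D^*\le2\ell+5\ell$. The ratio is $\Omega(\ell)$.

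**Case 2: $I(A,k)>I(B,1)$.** Take $4k$ devices of type $A$ and $K/4$ devices of type $B$. A $B$-device with backlog one is scheduled only if every $A$-device has backlog below $k$.

Suppose this happens in a round $t>2k$. At least $2k$ of the $A$-devices were not scheduled in the preceding $2k$ rounds, and each of them must have received fewer than $k$ samples in those rounds. By Chebyshev's inequality, a given $A$-device receives so few with probability at most $2/k$. By Markov's inequality, at least $2k$ of them do so with probability at most $4/k$, which is at most $1/16$ for large $\ell$. Lemma 3 with $\lambda=1/4$ gives $D_I\ge K/32=\ell^5/32$.

For comparison, give each $A$-device share $1/(8k)$ and the $B$-devices share $1/2$. Lemma 1 gives $D^*\le32k^2+5/2=O(\ell^4)$. The ratio is again $\Omega(\ell)=\Omega(U^{1/5})$. ∎
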